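\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pmin}{p_{\min}}

\title{Fair Federated Learning with Intermittent Clients:\\
Near-Optimal Rounds for Bounded Group Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To be fair to a protected group, a federated learner must hear from the clients that hold the group's data, and these clients may often be offline. Hu, Wu and Smith proved a sublinear bound on the duality gap of the Bounded Group Loss objective when every client takes part in every round. We give a solver that converges linearly, at an accelerated rate, when the available clients are drawn in each round from an arbitrary law, with unequal rates and arbitrary correlations. We also prove a lower bound for every such law. The bounds match for independent clients, uniformly sampled cohorts and hierarchical outages. In these cases the optimal number of rounds to reach gap $\nu$ is
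\[
\max_{A}\frac{1+\sqrt{\kappa\,\rho(A)}}{P(A)}\cdot\log\frac1\nu ,
\]
up to logarithmic factors that do not depend on $\nu$. Here $\kappa$ is the condition number, $A$ ranges over sets of clients, $\rho(A)$ is the largest weight of $A$ in the risk or in any group's loss, and $P(A)$ is the probability that some client in $A$ is available.
\end{abstract}

\section{Introduction}

Group fairness asks that a model serve each protected group well. Bounded Group Loss (BGL)~\cite{adw} makes this precise by capping the average loss of every group. Hu, Wu and Smith~\cite{hws} brought BGL to federated learning (FL) as a saddle point problem with multipliers of total size at most $B$. Their main theorem bounds the duality gap of their solver, PFFL, for smooth and strongly convex losses. It certifies gap $\nu$ after order $B^2/\nu^2$ rounds, each involving all $K$ clients.

When all clients are always present, accelerated constrained methods improve this to order $\sqrt\kappa\log(1/\nu)$ rounds~\cite{nesterov,zl}. In many networks, however, clients come and go at different rates, and whole regions go offline together. An accelerated method can wait for everyone before each step, at a cost of about $\sqrt\kappa\log(1/\nu)/\pmin$ rounds, where $\pmin$ is the smallest availability rate. The constrained methods we know of that work with sampled clients instead need a number of rounds polynomial in $1/\nu$ (Section~\ref{sec:related}).

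In this work we show that the cost of absence depends on how much of a group can be missing at once. Suppose that each client is available independently with probability $K^{-1/2}$, so that waiting costs $\sqrt{K\kappa}\log(1/\nu)$ rounds. If all groups are spread evenly, our solver needs $\tilde O((\sqrt K+\sqrt\kappa)\log(1/\nu))$ rounds. If one group lives on two clients, then $\sqrt{K\kappa}\log(1/\nu)$ is unavoidable up to logarithms, although the risk alone can still be minimized at the faster rate. Our contributions are as follows.

\begin{itemize}
\item We give a solver for the objective of~\cite{hws} that always returns a pair with duality gap at most $\nu$, in $\tilde O((1/\pmin+\chi\sqrt\kappa)\log(1/\nu))$ expected rounds (Theorem~\ref{th:upper}). The parameter $\chi$ measures how quickly group averages can be estimated under the availability law. No bound on gradients, constraint values or heterogeneity is needed, and $B$ enters only through logarithms.
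\item We prove a lower bound for every availability law and every allocation of groups in which no client holds more than two thirds of a group (Theorem~\ref{th:lower}). It covers randomized protocols with local steps.
\item We bound $\chi$ for two broad families of laws, for which the two theorems then match up to logarithmic factors independent of $\nu$ (Corollary~\ref{cor:tight}).
\end{itemize}

\section{Background and Related Work}\label{sec:related}

\textbf{Fair and Constrained Federated Learning.}
PFFL~\cite{hws} alternates FedAvg with exponentiated gradient steps on the multipliers. Scaff-PD~\cite{scaffpd} treats worst-case mixtures of clients. It has an $O(1/R^2)$ rate after $R$ rounds, and a linear rate under a strongly concave dual penalty. Without such a penalty, accelerated linear rates follow from Nesterov's minimax scheme~\cite[Section 2.3]{nesterov} and the methods of Lan and Zhang~\cite{lz,zl}. All of these use every client in every step. At full participation our bound recovers their rate up to logarithms, and we claim no novelty for that case. Upadhyay et al.~\cite{upadhyay} handle constraints under partial participation by stochastic approximation.

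\textbf{Sampled and Unavailable Clients.}
Variance-reduced methods for worst-group loss~\cite{ch,aleg} and for finite-sum constraints~\cite{gb} choose their own samples, and their complexity is polynomial in $1/\nu$. For example, \cite{gb} uses $O(K\nu^{-1/3}+\nu^{-2/3})$ component gradients in the strongly convex case. Without constraints, minibatch Katyusha~\cite{katyusha} attains the rate of this paper for equal weights and uniform sampling. General availability is studied for unconstrained FL, without acceleration, in~\cite{mifa,wangji}.

\textbf{Techniques We Build On.}
Our solver uses accelerated stochastic steps~\cite{lan}, nested variance reduction on a binary tree~\cite{snvrg,afkt}, and proximal centers on several time scales~\cite{zj}. Paying for variance with the slack in a convexity inequality comes from~\cite{katyusha}, and shifting exponential weights by a variance term goes back to~\cite{auer}. Worst-case mean estimation under a known sampling process was studied in~\cite{cvv}. We boost estimates as in~\cite{ny} and remove their bias as in~\cite{bg,sz}. The outer loop is a level method~\cite{nesterov}, and the lower bound adapts the chains of~\cite{as,ws}. Our main addition is an averaging schedule that pays for the estimation error at all time scales and for each group separately (Lemma~\ref{lem:registers}).

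\section{Bounded Group Loss with Intermittent Clients}

We first state the problem (Section~\ref{sec:setup}). We then define the quantities that govern its difficulty and give three examples (Section~\ref{sec:avail}).

\subsection{Setup: Group Fair Federated Learning}\label{sec:setup}

\paragraph{FL Setup.}
There are $K$ clients and $Z\ge1$ groups, and the model is $w\in\R^d$. For $1\le a\le Z$, let $\rho_{ak}$ be the fraction of group $a$'s examples held by client $k$, and let $l_{ak}(w)$ be their average loss. Put $\rho_{0k}=1/K$, and let $l_{0k}$ be the average loss on all of client $k$'s examples. Define
\[
R_a(w)=\sum_k\rho_{ak}\,l_{ak}(w),\qquad 0\le a\le Z .
\]
Thus $F=R_0$ is the empirical risk and $R_1,\dots,R_Z$ are the group losses. Taking groups to be attribute--label pairs gives the conditional BGL of~\cite{hws}.

\begin{assumption}\label{as:loss}
Each $l_{ak}$ is nonnegative, convex and $L$-smooth, and each $R_a$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
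\end{assumption}

In~\cite{hws}, smoothness and strong convexity are stated for the clients' objectives and are applied in the proof to their group losses as well.

\paragraph{Fairness via Constrained Optimization.}
Given thresholds $\zeta_a$ and constants $\beta,B>0$, the objective of~\cite{hws} is
\[
\min_{w}\ \max_{\lambda\in\R^Z_+,\ \|\lambda\|_1\le B}\ G(w;\lambda)=\beta F(w)+\sum_{a=1}^Z\lambda_a r_a(w),\qquad r_a=R_a-\zeta_a .
\]
Let $G_0=\beta F$ and $G_a=\beta F+Br_a$ for $a\ge1$. Then $\Phi(w):=\max_\lambda G(w;\lambda)=\max_{0\le a\le Z}G_a(w)$. We measure accuracy by
\[
\mathrm{Gap}(\bar w,\bar\lambda)=\Phi(\bar w)-\min_wG(w;\bar\lambda).
\]

\begin{assumption}\label{as:law}
The sets of available clients, called cohorts, are independent and identically distributed across rounds. Client $k$ is available with probability $p_k\ge\pmin>0$, where $\pmin=\min_kp_k$.
\end{assumption}

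In a round, the server sends a message to the cohort, whose members evaluate their own losses and gradients and reply. The server has no control over the cohort. To \emph{poll} is to repeat a request until every client has answered. A poll takes at most $\sum_{n\ge0}\min\{1,Ke^{-n\pmin}\}=O(\ln(2K)/\pmin)$ rounds in expectation.

\subsection{Formulating Availability: Bottlenecks and Estimation}\label{sec:avail}

For a nonempty set $A$ of clients, let $P(A)$ be the probability that the cohort meets $A$. Put
\[
\rho_a(A)=\sum_{k\in A}\rho_{ak},\qquad \rho(A)=\max_{0\le a\le Z}\rho_a(A),\qquad
\mathcal R=\max_A\frac{1+\sqrt{\kappa\rho(A)}}{P(A)} .
\]
Our lower bound is stated in terms of $\mathcal R$. Our upper bound uses the following notion.

\begin{definition}\label{def:chi}
A number $\chi\ge1$ is \emph{admissible} if the following holds for every $0\le a\le Z$ and every integer $n\ge0$. There are real weights $\omega_k$, determined by $n$ cohorts and equal to zero for clients in none of them, such that
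\[
\E\Big(\sum_k(\omega_k-\rho_{ak})v_k\Big)^2\le\frac{\chi^2}{(n+1)^2}\sum_k\rho_{ak}v_k^2\qquad\text{for all }v\in\R^K .
\]
\end{definition}

At full participation, $\chi=1$ is admissible. Appendix~\ref{app:chi} proves the next three propositions with explicit weights.

\paragraph{Instantiation 1 (Arbitrary Correlations).}
The first bound uses only the rates. It is at most $2/\pmin$, so up to logarithms our solver is never slower than waiting for everyone.

\begin{proposition}\label{pr:any}
For every law, $\chi=2\max_a(\sum_k\rho_{ak}/p_k^2)^{1/2}$ is admissible.
\end{proposition}

\paragraph{Instantiation 2 (Independent or Sampled Clients).}
Suppose that any two clients $k\ne k'$ are available together with probability at most $p_kp_{k'}$. This includes independent clients with arbitrary rates, and uniform cohorts of a fixed size.

\begin{proposition}\label{pr:neg}
For such laws, $\chi=\max\{1,\,4\max_k\sqrt{\rho(\{k\})}/p_k\}$ is admissible.
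\end{proposition}

\paragraph{Instantiation 3 (Hierarchical Outages).}
Let the server be the root of a tree of any depth whose leaves are the clients. Inner nodes may represent regions or gateways. In each round, each edge works independently with its own probability, and a client is available if it is connected to the root. For a node $u$, let $p_u$ be the probability that it is connected to the root, and let $A_u$ be the set of leaves in its subtree.

\begin{proposition}\label{pr:tree}
For such laws, $\chi=C\sqrt{\ln(2/\pmin)}\,\max_u\sqrt{\rho(A_u)}/p_u$ is admissible, where $C$ is an absolute constant.
\end{proposition}

\section{Provably Fast Fair Federated Learning}

We describe the solver in Section~\ref{sec:alg}, state its convergence guarantee and the lower bound in Section~\ref{sec:conv}, and turn to fairness in Section~\ref{sec:fair}. The server knows $\mu$, $L$, $\pmin$, the shares $\rho_{ak}$, and an admissible $\chi$ together with its weights.

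\subsection{Algorithm}\label{sec:alg}

\paragraph{Level problems.}
Let $c_0=\beta$ and $c_a=\beta+B$ for $a\ge1$. For a guess $\vartheta$ of the saddle value, put
\begin{equation}\label{eq:level}
H_a=(G_a-\vartheta)/c_a,\qquad H=\max_{0\le a\le Z}H_a .
\end{equation}
Each $H_a$ is $\mu$-strongly convex. Moreover,
\[
H_a=\sum_kq_{ak}f_{ak},\qquad q_{ak}=\frac{\beta\rho_{0k}+B\rho_{ak}}{\beta+B},
\]
where $f_{ak}$ is a convex combination of $l_{0k}$ and $l_{ak}$ plus a constant. So $f_{ak}$ is convex and $L$-smooth, and client $k$ can evaluate it. Algorithm~\ref{alg:stage} halves a bound on $H-\min H$, and Algorithm~\ref{alg:main} uses it to search over $\vartheta$. We write $f[y]$ for the affine function $z\mapsto f(y)+\langle\nabla f(y),z-y\rangle$, and $\Pi$ for the probability simplex on $\{0,\dots,Z\}$.

\paragraph{Registers and windows.}
A stage has $T=2^Q$ steps and keeps points $w_0,\dots,w_Q$, called registers. Register $w_i$ changes once every $2^i$ steps. A \emph{window} is a set $I$ of consecutive steps with two associated points $(y_I,w_I)$, which are read during its first step.
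\begin{itemize}
\item The windows of scale $0$ are the singletons $\{t\}$, with $(y_I,w_I)=(y_t,w_0)$.
\item The windows of scale $i\in\{1,\dots,Q\}$ are the sets $\{s-2^{i-1}+1,\dots,s\}$, where $s\le T$ is a positive multiple of $2^i$, with $(y_I,w_I)=(w_{i-1},w_i)$.
\end{itemize}
Windows of different scales count as distinct. There are fewer than $2T$ windows, and $\sum_I|I|\le(Q+1)T$.

For a window $I$, client $k$ can form
\begin{equation}\label{eq:h}
e_{I,ak}=\nabla f_{ak}(y_I)-\nabla f_{ak}(w_I),\qquad
h_{I,ak}=\alpha|I|\big(f_{ak}[y_I]-f_{ak}[w_I]\big)-\frac{\|e_{I,ak}\|^2}{16L}.
\end{equation}
An affine function $h$ attached to $I$ is encoded as the vector $(D\nabla h,h(w_I))\in\R^{d+1}$, where $D$ is the diameter of the stage's domain. The server estimates $\sum_kq_{ak}h_{I,ak}$ for all $a$ by the procedure $\mathrm{Est}$ of Lemma~\ref{lem:est}, which achieves relative accuracy $1/|I|$ in $\tilde O(\chi|I|)$ rounds. An estimate that will be reused for longer is therefore made more accurate, and it hears from rarer clients.

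Let $(\bar z_I,\bar\pi_I)$ be the average of the iterates $(z_t,\pi_t)$ over $t\in I$. The \emph{center} $(z_I^\circ,\pi_I^\circ)$ is this average for the preceding window of the same scale. The first window of each scale has center $(x_0,\text{uniform})$.

\begin{algorithm}[t]
\caption{$\mathrm{Stage}(x_0,\Delta,\delta)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $\tau=\Delta/\ln((Z+2)/\delta)$, $\alpha=\frac1{24}\sqrt{\tau/(\kappa\Delta)}$, $D=\sqrt{8\Delta/\mu}$, $X=\{z:\|z-x_0\|\le D/2\}$.
\STATE Let $Q$ be the least positive integer with $\alpha2^Q\ge5(Q+2)$, and $T=2^Q$.
\STATE Poll to obtain all $H_a[x_0]$. Set $z_0=w_0=\dots=w_Q=x_0$.
\FOR{$t=1,\dots,T$}
\STATE $y_t=(w_0+\alpha z_{t-1})/(1+\alpha)$.
\STATE For each window $I$ starting at $t$, apply $\mathrm{Est}(|I|,\delta/(2T))$ to $(h_{I,ak})$ to obtain $(\hat h_{I,a})_a$.
\STATE Put $\hat g_{t,a}=\alpha H_a[x_0]+\sum_{I\ni t}\hat h_{I,a}/|I|$, and let $(z_t,\pi_t)$ be the saddle point of
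\[
\min_{z\in X}\max_{\pi\in\Pi}\ \langle\pi,\hat g_t(z)\rangle+\sum_{I\ni t}\frac1{|I|}\Big(\frac\mu2\|z-z_I^\circ\|^2-\tau\,\KL(\pi\|\pi_I^\circ)\Big).
\]
\STATE $x_t=(w_0+\alpha z_t)/(1+\alpha)$.
\STATE Let $2^j$ be the largest power of two dividing $t$. Replace each of $w_0,\dots,w_j$ by $\frac{x_t+w_0+\dots+w_j}{j+2}$.
\ENDFOR
\RETURN $\bar x=\big(\alpha\sum_{t=1}^Tx_t+(Q+2)w_0\big)/(\alpha T+Q+2)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Fair learning with intermittent clients}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^{\rm init}$, $\nu$. Set $\bar w=w^{\rm init}$ and $S=\lceil\log_2(4\kappa(1+B/\beta))\rceil$.
\STATE Poll at $\bar w$. Set $M=\max_aR_a(\bar w)$, $\bar\lambda\in\arg\max_\lambda G(\bar w;\lambda)$, $\mathrm{hi}=\Phi(\bar w)$, $\mathrm{lo}=\mathrm{hi}-(\beta+B)M$.
\WHILE{$W:=\mathrm{hi}-\mathrm{lo}>\nu$}
\STATE Set $\vartheta=(\mathrm{hi}+\mathrm{lo})/2$ and $\epsilon=W/(4(\beta+B))$. Define $H_a$ by \eqref{eq:level}.
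\REPEAT
\STATE Set $x=\bar w$. For $s=0,\dots,S-1$, update $x\leftarrow\mathrm{Stage}(x,2^{-s}W/\beta,1/(4S))$.
\STATE Poll at $x$. Let $\pi$ attain $U=\max_{\pi\in\Pi}\{\sum_a\pi_aH_a(x)-\frac1{2L}\|\sum_a\pi_a\nabla H_a(x)\|^2\}$.
\UNTIL{$g:=\sum_a\pi_a\nabla H_a(x)$ satisfies $\|g\|^2\le2\mu\epsilon$}
\IF{$U\le\epsilon$}
\STATE $\bar w=x-g/L$ and $\mathrm{hi}=\vartheta+W/4$.
\ELSE
\STATE $\bar\lambda_a=B(\pi_a/c_a)/\sum_{b=0}^Z(\pi_b/c_b)$ for $a\ge1$, and $\mathrm{lo}=\vartheta$.
\ENDIF
\ENDWHILE
\RETURN $(\bar w,\bar\lambda)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantee}\label{sec:conv}

Let $M=\max_aR_a(w^{\rm init})$ and $\Lambda=\ln\big(4KZ\kappa(1+B/\beta)/\pmin\big)$. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, which does not depend on $\nu$.

\begin{theorem}[Convergence Guarantee]\label{th:upper}
Let Assumptions~\ref{as:loss} and~\ref{as:law} hold, and let $\chi$ be admissible. Algorithm~\ref{alg:main} stops almost surely, and its output satisfies
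\[
\max_\lambda G(\bar w;\lambda)-\min_wG(w;\bar\lambda)\le\nu .
\]
Its expected number of rounds is
\[
O\left(\Big(\frac1{\pmin}+\chi\sqrt\kappa\Big)\,\Lambda^6\,\ln\Big(2+\frac{(\beta+B)M}{\nu}\Big)\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{Remark (Minibatches).}
The proofs of Theorem~\ref{th:upper} and Proposition~\ref{pr:tree} do not use that $\rho_0$ is uniform. If every example's loss is convex and $L$-smooth, we may therefore make the examples the leaves of the tree, each attached to its client. An available client then evaluates only a random minibatch, which includes each example independently, and convergence remains linear.

\medskip
For the lower bound, a \emph{$J$-step protocol} is any randomized procedure of the following kind. In each round, every available client receives the whole history, evaluates its losses and gradients at up to $J$ adaptively chosen points, and reports the results. The protocol may know everything except the losses. This includes methods built on FedAvg, as well as Algorithm~\ref{alg:main}, for which $J=2$.

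\begin{theorem}[Lower Bound]\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Fix any law satisfying Assumption~\ref{as:law} and any shares with all $\rho_{ak}\le2/3$. Let $\kappa\ge2$, $B\ge\beta$, $J\ge1$ and $0<\nu\le\beta\mu(K\kappa)^{-C}$. In sufficiently large dimension, for every $J$-step protocol that uses at most
\[
\frac{c\,\mathcal R}{\ln(2K)}\,\ln\frac{\beta\mu}{\nu}
\]
rounds, there are thresholds and losses on which its output has $\mathrm{Gap}>\nu$ with probability at least $3/4$. The losses satisfy Assumption~\ref{as:loss} and $\max_aR_a(0)\le L$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By truncation, the same order of bound holds for the expected number of rounds of a protocol that is always correct.

\begin{corollary}\label{cor:tight}
Under the hypotheses of Theorem~\ref{th:lower}, the optimal number of rounds as $\nu\to0$ is
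\begin{align*}
&\tilde\Theta\Big(\Big(\sqrt\kappa+\max_k\frac{1+\sqrt{\kappa\rho(\{k\})}}{p_k}\Big)\ln\frac1\nu\Big)&&\text{in Instantiation 2},\\
&\tilde\Theta\Big(\max_u\frac{1+\sqrt{\kappa\rho(A_u)}}{p_u}\,\ln\frac1\nu\Big)&&\text{in Instantiation 3}.
\end{align*}
In both cases it is also $\tilde\Theta(\mathcal R\ln(1/\nu))$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} and Propositions~\ref{pr:neg} and~\ref{pr:tree}. Each coefficient of $\ln(1/\nu)$ is at most $2\mathcal R$. To see this, take $A$ to be the set of all clients, a single client, or $A_u$, and note that $P(A_u)\le p_u$. Theorem~\ref{th:lower} now gives the lower bounds.
\end{proof}

\subsection{Fairness guarantee}\label{sec:fair}

A small gap controls both utility and fairness, by the argument used in~\cite{adw,hws}.

\begin{corollary}[Empirical Fairness Guarantee]
Let $\beta=1$, and let $w^*$ satisfy $r_a(w^*)\le0$ for all $a\ge1$. The output of Algorithm~\ref{alg:main} satisfies
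\[
F(\bar w)\le F(w^*)+\nu,\qquad\max_{a\ge1}r_a(\bar w)\le\frac{F(w^*)+\nu}{B}.
\]
\end{corollary}

\begin{proof}
We have $F(\bar w)+B\max_ar_a(\bar w)_+=\Phi(\bar w)\le G(w^*;\bar\lambda)+\nu\le F(w^*)+\nu$, and $F\ge0$.
\end{proof}

To guarantee violation at most $\varepsilon$, one takes $B$ of order $1/\varepsilon$. This multiplies the number of rounds in the bound of~\cite{hws} by order $1/\varepsilon^2$. It multiplies ours by a power of $\ln(1/\varepsilon)$.

\section{Conclusions, Limitations, and Future Work}

The BGL saddle point problem can be solved at an accelerated linear rate under any availability law satisfying Assumption~\ref{as:law}. For independent, sampled and hierarchically connected clients, the optimal rate is set by a single bottleneck set of clients.

For general laws we have not shown that the two bounds match. They would if $\max_A\sqrt{\rho(A)}/P(A)$ were always admissible up to logarithms, and we leave this open. Our solver needs the estimation weights of the law. It uploads up to $Z+1$ vectors per client and round, where PFFL uploads one vector and $Z$ scalars. The server is assumed to solve explicit convex subproblems exactly, and we have not optimized the logarithms. Finally, we treat gradient noise only when it comes from subsampling finite data. General noise, and availability that is correlated over time, remain to be studied.

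\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We use three standard facts. A convex $L$-smooth function $f$ on $\R^d$ satisfies~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f[y](x)\le\frac L2\|x-y\|^2 .
\end{equation}
Hoeffding's lemma states that $\E e^\xi\le e^{s^2/2}$ if $\E\xi=0$ and $|\xi|\le s$. The Gibbs inequality states that $\langle\pi,v\rangle-\tau\KL(\pi\|\pi^\circ)\le\tau\ln\sum_a\pi_a^\circ e^{v_a/\tau}$.

The first lemma turns Definition~\ref{def:chi} into an estimator that is unbiased and has bounded error, outside a rare event.

\begin{lemma}[Estimation]\label{lem:est}
Let client $k$ hold vectors $v_{ak}$ that are fixed before the call. Put $\bar v_a=\sum_kq_{ak}v_{ak}$ and $\sigma_a^2=\sum_kq_{ak}\|v_{ak}\|^2$. For $n$ a power of two and $\delta'\in(0,1)$, there is a procedure $\mathrm{Est}(n,\delta')$ whose expected number of rounds is
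\[
O\big(n\chi\ln(2/\pmin)\ln(2K(Z+1)/\delta')\big).
\]
With probability at least $1-\delta'$, its outputs equal random vectors $\tilde v_0,\dots,\tilde v_Z$ that satisfy $\E\tilde v_a=\bar v_a$ and, surely, $\|\tilde v_a-\bar v_a\|\le\sigma_a/n$.
\end{lemma}

\begin{proof}
The inequality of Definition~\ref{def:chi} also holds with $q_a$ in place of $\rho_a$: mix the weights for $\rho_0$ and $\rho_a$ and use convexity of the square. Summing over coordinates extends it to vectors.

For $i\ge0$ we build a crude estimate $Y_i$ of $\bar v_a$, using the same rounds for all $a$. If $2^i\ge1/\pmin$, compute $\bar v_a$ exactly by a poll. Otherwise form $r=\lceil8\ln(3(Z+1)/\delta')\rceil$ independent estimates from $\lceil6\chi2^i\rceil$ rounds each. Let $Y_i$ be the one around which the smallest ball contains more than half of them.

By Markov's inequality, each estimate is within $\varepsilon=2^{-i}\sigma_a/3$ of $\bar v_a$ with probability at least $3/4$. By Hoeffding's inequality, more than half are, except with probability $e^{-r/8}$. In that case the chosen ball has radius at most $2\varepsilon$ and contains one of these good estimates, so $\|Y_i-\bar v_a\|\le2^{-i}\sigma_a$. Let $\tilde Y_i=Y_i$ if this last inequality holds, and $\tilde Y_i=\bar v_a$ otherwise.

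Put $j=\log_2n+2$, and draw $N\ge1$ with $\Pr(N=i)=2^{-i}$. The procedure returns
\[
Y_j+2^N(Y_{j+N}-Y_{j+N-1}),
\]
where each of the three crude estimates uses fresh rounds. Define $\tilde v_a$ by the same formula with $\tilde Y$. The two agree for all $a$, except with probability $3(Z+1)e^{-r/8}\le\delta'$. The expectation of $\tilde v_a$ telescopes to $\lim_i\E\tilde Y_i=\bar v_a$. Its error is at most $(1+1+2)2^{-j}\sigma_a=\sigma_a/n$.

Finally, $Y_i$ costs $O(\chi\min\{2^i,1/\pmin\}\ln(2K(Z+1)/\delta'))$ expected rounds, and
$\sum_{i\ge1}2^{-i}\min\{2^{j+i},1/\pmin\}=O(2^j\ln(2/\pmin))$.
\end{proof}

The next lemma is deterministic and holds for any sequence $z_t\in X$. All points of a stage lie in $X$, since they are convex combinations of points of $X$.

\begin{lemma}[Registers]\label{lem:registers}
Let $f$ be convex and $L$-smooth. Then:
\begin{enumerate}
\item[(a)] $f[y_t]=f[x_0]+\sum_{I\ni t}(f[y_I]-f[w_I])$ for every $t$.
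\item[(b)] $\|y_I-w_I\|\le\alpha|I|D$ for every window $I$.
\item[(c)] With $e_I=\nabla f(y_I)-\nabla f(w_I)$,
\[
(\alpha T+Q+2)f(\bar x)\le(Q+2)f(x_0)+\alpha\sum_tf[y_t](z_t)-\frac1{8L}\sum_I\|e_I\|^2+\frac{L\alpha^2}2\sum_t\|z_t-z_{t-1}\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\ge1$ and split the steps into consecutive blocks of length $2^i$. At the start of a block, $w_0=\dots=w_i$. Register $w_i$ changes only at the end of the block, and $w_{i-1}$ changes only at the end of each half. So $w_{i-1}=w_i$ at the start of every step in the first half. The second half is a window $I$, and $(w_{i-1},w_i)=(y_I,w_I)$ at the start of each of its steps. Also $w_Q=x_0$ at the start of every step. Telescoping along $y_t,w_0,\dots,w_Q$ gives (a).

Both $y_t$ and $x_t$ are within $\alpha D$ of $w_0$. This gives (b) at scale $0$. At scale $i\ge1$, the $|I|$ steps in the first half of the block average only registers of index less than $i$, together with $x_t$. Each such step increases $\max_{i'<i}\|w_{i'}-w_I\|$ by at most $\alpha D$, and this maximum starts at zero. This proves (b).

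For (c), consider step $t$, with the registers at their values before the averaging. The upper bound in \eqref{eq:smooth} at $x_t$ and the lower bound at $w_0$ give
\[
(1+\alpha)f(x_t)\le f(w_0)-\frac1{2L}\|\nabla f(y_t)-\nabla f(w_0)\|^2+\alpha f[y_t](z_t)+\frac{L\alpha^2}2\|z_t-z_{t-1}\|^2 .
\]
Let $w'$ be the average of $x_t,w_0,\dots,w_j$. Apply \eqref{eq:smooth} with $y=w'$ to these $j+2$ points. The linear terms cancel, so
\begin{align*}
f(x_t)+\sum_{i=0}^jf(w_i)-(j+2)f(w')&\ge\frac1{2L}\sum_{i=0}^j\|\nabla f(w_i)-\nabla f(w')\|^2\\
&\ge\frac1{8L}\sum_{i=1}^j\|\nabla f(w_{i-1})-\nabla f(w_i)\|^2 .
\end{align*}
The windows ending at $t$ have scales exactly $0,\dots,j$. Let $\Psi_t$ be the value of $f(w_0)+\sum_{i=0}^Qf(w_i)$ after step $t$. The two displays give
\[
\Psi_t+\alpha f(x_t)\le\Psi_{t-1}+\alpha f[y_t](z_t)-\frac1{8L}\sum_{I\text{ ending at }t}\|e_I\|^2+\frac{L\alpha^2}2\|z_t-z_{t-1}\|^2 .
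\]
Now sum over $t$. We have $\Psi_0=(Q+2)f(x_0)$, and all registers are equal after step $T$. Jensen's inequality then gives (c).
\end{proof}

\begin{lemma}[One stage]\label{lem:stage}
If $H(x_0)-\min H\le\Delta$ and $\delta\in(0,1/2)$, then $H(\bar x)-\min H\le\Delta/2$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Let $u$ minimize $H$. Strong convexity gives $\frac\mu2\|u-x_0\|^2\le\Delta$, so $u\in X$. We analyze the run in which every call to $\mathrm{Est}$ returns the vectors $\tilde v_a$ of Lemma~\ref{lem:est}. It agrees with the actual run except with probability $\delta$.

\emph{Step 1: the size of the noise.} Put
\[
b_{I,a}=\frac1{16L}\sum_kq_{ak}\|e_{I,ak}\|^2,\qquad \xi_{I,a}=\hat h_{I,a}-\sum_kq_{ak}h_{I,ak}.
\]
Given the history before the call for $I$, the affine function $\xi_{I,a}$ has mean zero, and $b_{I,a}$, $z_I^\circ$ and $\pi_I^\circ$ are determined. By Lemma~\ref{lem:registers}(a),
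\begin{equation}\label{eq:ghat}
\hat g_{t,a}=\alpha H_a[y_t]+\sum_{I\ni t}\frac{\xi_{I,a}-b_{I,a}}{|I|}.
\end{equation}
Write $e=e_{I,ak}$. Convexity gives $0\le f_{ak}(w_I)-f_{ak}[y_I](w_I)\le\langle e,y_I-w_I\rangle\le D\|e\|$. Lemma~\ref{lem:registers}(b) gives $\|e\|/L\le\alpha|I|D$. Hence $|h_{I,ak}(w_I)|\le\frac{17}{16}\alpha|I|D\|e\|$, and the vector encoding $h_{I,ak}$ has norm at most $\frac32\alpha|I|D\|e\|$. By Lemma~\ref{lem:est},
\[
D^2\|\nabla\xi_{I,a}\|^2+\xi_{I,a}(w_I)^2\le36\alpha^2D^2L\,b_{I,a}=\tau b_{I,a}/2 .
\]
Since $\tau\le\Delta$ and $\mu D^2=8\Delta$, it follows that
\begin{equation}\label{eq:noise}
\xi_{I,a}(z)^2\le\tau b_{I,a}\quad(z\in X),\qquad \|\nabla\xi_{I,a}\|^2/\mu\le b_{I,a}/2 .
\end{equation}

\emph{Step 2: the saddle point steps.} For pairs in $X\times\Pi$, let
\[
V((z,\pi),(z',\pi'))=\tfrac\mu2\|z-z'\|^2+\tau\KL(\pi\|\pi').
\]
This function is convex in each argument. Write $\theta_t=(z_t,\pi_t)$, and define $\bar\theta_I$ and $\theta_I^\circ$ likewise. The saddle point $\theta_t$ exists by the minimax theorem, and by induction all entries of $\pi_t$ are positive. Fix $a$, and let $\theta=(u,\mathbf 1_a)$, where $\mathbf 1_a$ is the $a$-th vertex of $\Pi$. Adding the optimality conditions of $z_t$ and $\pi_t$, and using the three-point identity for $V$, gives
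\[
\hat g_{t,a}(z_t)-\langle\pi_t,\hat g_t(u)\rangle\le\sum_{I\ni t}\frac{V(\theta,\theta_I^\circ)-V(\theta,\theta_t)-V(\theta_t,\theta_I^\circ)}{|I|}.
\]
Sum over $t$. By Jensen's inequality, window $I$ contributes at most $V(\theta,\theta_I^\circ)-V(\theta,\bar\theta_I)-V(\bar\theta_I,\theta_I^\circ)$. The first two terms telescope within each scale, to at most $\Delta+\tau\ln(Z+1)\le2\Delta$. Therefore
\begin{equation}\label{eq:regret}
\sum_t\hat g_{t,a}(z_t)\le\sum_t\langle\pi_t,\hat g_t(u)\rangle+2(Q+1)\Delta-\sum_IV(\bar\theta_I,\theta_I^\circ).
\end{equation}

\emph{Step 3: combining the bounds.} Convexity gives $H_{a'}[y_t](u)\le H(u)$ for every $a'$. So \eqref{eq:ghat} yields
\begin{align*}
\sum_t\langle\pi_t,\hat g_t(u)\rangle&\le\alpha TH(u)+\sum_I\langle\bar\pi_I,\xi_I(u)-b_I\rangle,\\
\alpha\sum_tH_a[y_t](z_t)&=\sum_t\hat g_{t,a}(z_t)+\sum_I\big(b_{I,a}-\xi_{I,a}(\bar z_I)\big).
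\end{align*}
Apply Lemma~\ref{lem:registers}(c) to each $f_{ak}$ and average with weights $q_{ak}$. Its negative term becomes $-2\sum_Ib_{I,a}$. Its last term is at most $\frac\mu4\sum_I\|\bar z_I-z_I^\circ\|^2$, because $L\alpha^2\le\mu/2$ and $\bar z_I-z_I^\circ=z_t-z_{t-1}$ at scale $0$. Substituting the last two displays and \eqref{eq:regret}, we obtain
\begin{align*}
(\alpha T+Q+2)\big(H_a(\bar x)-H(u)\big)\le(3Q+4)\Delta
&+\sum_I\Big(\langle\bar\pi_I,\xi_I(u)-b_I\rangle-\tau\KL(\bar\pi_I\|\pi_I^\circ)\Big)\\
&+\sum_I\Big(-\xi_{I,a}(\bar z_I)-b_{I,a}-\frac\mu4\|\bar z_I-z_I^\circ\|^2\Big).
\end{align*}
By the Gibbs inequality, the first sum is at most
\[
E=\tau\sum_I\ln\sum_{a'}\pi^\circ_{I,a'}\,e^{(\xi_{I,a'}(u)-b_{I,a'})/\tau}.
\]
By Young's inequality and \eqref{eq:noise}, the second sum is at most $E_a=\sum_I(-\xi_{I,a}(z_I^\circ)-b_{I,a}/2)$.

\emph{Step 4: concentration.} Let $z\in X$ be determined before the call for $I$. By \eqref{eq:noise} and Hoeffding's lemma, the conditional expectation of $\exp((\pm\xi_{I,a}(z)-b_{I,a}/2)/\tau)$ is at most $1$. Taking the windows in the order of their calls gives $\E e^{E/\tau}\le1$ and $\E e^{E_a/\tau}\le1$. By Markov's inequality, the variables $E,E_0,\dots,E_Z$ are all at most $\Delta$, except with probability $(Z+2)e^{-\Delta/\tau}=\delta$. In that case, for every $a$,
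\[
H_a(\bar x)-H(u)\le\frac{3(Q+2)\Delta}{\alpha T+Q+2}\le\frac\Delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Correctness.} We show that the algorithm always maintains
\begin{equation}\label{eq:inv}
\Phi(\bar w)\le\mathrm{hi},\qquad\min_wG(w;\bar\lambda)\ge\mathrm{lo}.
\end{equation}
This holds initially, because nonnegativity gives $R_a(w)\ge R_a(w^{\rm init})-M$ for all $a$ and $w$.

Consider the values $x,\pi,g,U$ of any pass through the repeat loop. Put $H_\pi=\sum_a\pi_aH_a$ and $x'=x-g/L$. The function maximized by $\pi$ has partial derivatives $H_a[x](x')$ at $\pi$. Optimality on the simplex therefore gives $\max_aH_a[x](x')=H_\pi[x](x')=H_\pi(x)-\|g\|^2/L$. By smoothness and strong convexity,
\begin{equation}\label{eq:cert}
H(x')\le U\le H(x)-\frac{\|g\|^2}{2L},\qquad \min H_\pi\ge H_\pi(x)-\frac{\|g\|^2}{2\mu}\ge U-\frac{\|g\|^2}{2\mu}.
\end{equation}
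Suppose the repeat loop has ended. If $U\le\epsilon$, then $\Phi(x')\le\vartheta+(\beta+B)\epsilon=\vartheta+W/4$. If $U>\epsilon$, then $H_\pi>0$ everywhere. For the new $\bar\lambda$, the function $G(\cdot;\bar\lambda)-\vartheta$ is a positive multiple of $H_\pi$, so $\min_wG(w;\bar\lambda)\ge\vartheta$. In both cases \eqref{eq:inv} is preserved and $W$ is multiplied by at most $3/4$. The while loop thus has $O(\ln(2+(\beta+B)M/\nu))$ iterations, and at the end $\mathrm{Gap}\le W\le\nu$.

\emph{Number of passes.} By \eqref{eq:inv}, $H(\bar w)\le W/(2\beta)$. Also $\Phi\ge\mathrm{lo}$ everywhere, so $\min H\ge-W/(2\beta)$. Hence the first stage of each pass meets the hypothesis of Lemma~\ref{lem:stage}. Whatever happened before, all $S$ stages succeed with probability at least $1/2$. Then \eqref{eq:cert} gives
\[
\frac{\|g\|^2}{2\mu}\le\kappa\big(H(x)-\min H\big)\le\kappa2^{-S}W/\beta\le\epsilon,
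\]
and the repeat loop ends. It therefore makes at most two passes in expectation.

\emph{Cost of a pass.} We have $S=O(\Lambda)$, $1/\alpha=O(\sqrt{\kappa\Lambda})$, $Q=O(\Lambda)$ and $T=O(Q/\alpha)=O(\sqrt\kappa\Lambda^{3/2})$. By Lemma~\ref{lem:est}, window $I$ costs $O(\chi|I|\Lambda^2)$ expected rounds, regardless of the history. Since $\sum_I|I|\le(Q+1)T$, a stage and its poll cost $O(\Lambda/\pmin+\chi\sqrt\kappa\Lambda^{9/2})$. A pass consists of $S$ stages and one more poll. Multiplying these bounds proves the theorem.
\end{proof}

\section{Proofs of Propositions~\ref{pr:any}--\ref{pr:tree}}\label{app:chi}

Fix $a$ and $n$. Write $\rho_k=\rho_{ak}$ and normalize so that $\sum_k\rho_kv_k^2=1$. Zero weights give squared error at most $1$, which settles $n=0$. Let $n\ge1$, and let $I_k$ indicate that client $k$ appears in at least one of the $n$ cohorts.

\begin{proof}[Proof of Proposition~\ref{pr:any}]
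Take $\omega_k=\rho_kI_k$. By Cauchy--Schwarz, the mean squared error is at most $\sum_k\rho_k(1-p_k)^n$. The quantity $(n+1)\frac p2(1-\frac p2)^n$ is a binomial probability, so it is at most $1$. Hence $(1-p)^n\le(1-p/2)^{2n}\le4/((n+1)p)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:neg}]
Let $s_k=\E I_k$ and take $\omega_k=\rho_kI_k/s_k$, which is unbiased. Two distinct clients are both absent from a cohort with probability at most $(1-p_k)(1-p_{k'})$. So the covariance matrix $\Sigma$ of $(I_k)$ has nonpositive off-diagonal entries. For every $x$, with $|x|$ taken entrywise,
\[
x^\top\Sigma x\le x^\top\Sigma x+|x|^\top\Sigma|x|\le2\sum_k\Sigma_{kk}x_k^2 .
\]
The mean squared error is therefore at most $2\max_k\rho_k(1-s_k)/s_k$. Finally,
\[
\frac{1-s_k}{s_k}\le\frac1{e^{np_k}-1}\le\frac2{(np_k)^2}\le\frac8{((n+1)p_k)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tree}]
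Let $\eta=\max_u\sqrt{\rho(A_u)}/p_u$. The root shows that $\eta\ge1$. For $n<256$, use zero weights. Otherwise put $\ell=16\ln(n+1)\le16\sqrt n\le n$, and call a node $u$ \emph{heavy} if $np_u\ge\ell$. The heavy nodes form a subtree that contains the root.

Let $N_u$ count the rounds in which $u$ is connected to the root. Let $h(k)$ be the lowest heavy node on the path from the root to $k$, possibly $k$ itself. If $N_{h(k)}<np_{h(k)}/2$, drop client $k$ by setting $\omega_k=0$. Otherwise set
\[
\omega_k=\rho_k\,\frac{N_k/p_k}{N_{h(k)}/p_{h(k)}} .
\]
Condition on the states, in all $n$ rounds, of the edges between heavy nodes. Every client that is not dropped has conditional mean weight $\rho_k$. The squared conditional bias is thus at most $\sum_{k\text{ dropped}}\rho_kv_k^2$. By the Chernoff bound, its expectation is at most $e^{-\ell/8}=(n+1)^{-2}$.

It remains to bound the conditional variance. Consider the nodes $u$ that are not heavy but have a heavy parent. Their subtrees contribute independently, and heavy leaves contribute no variance. Fix such a $u$, with parent $h$, whose clients are not dropped. Its contribution is the average of $N_h$ independent copies of
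\[
Y=p_h\sum_{k\in A_u}\frac{\rho_kv_k}{p_k}\mathbf 1\{k\text{ is available}\},
\]
drawn given that $h$ is connected. Let $k\wedge k'$ be the lowest common ancestor of $k$ and $k'$. Given that $h$ is connected, both are available with probability $p_kp_{k'}/(p_hp_{k\wedge k'})$. So
\[
\E Y^2=p_h\sum_{k,k'\in A_u}\frac{\rho_k\rho_{k'}v_kv_{k'}}{p_{k\wedge k'}}\le p_h\sum_{k\in A_u}\rho_kv_k^2\sum_{k'\in A_u}\frac{\rho_{k'}}{p_{k\wedge k'}} .
\]
Fix $k$ with $\rho_k>0$. Let $m_1\le\dots\le m_r$ be the $\rho_a$-weights of the subtrees on the path from $k$ up to $u$, and let $m_0=0$. The inner sum is at most
\[
\eta\sum_{i=1}^r\frac{m_i-m_{i-1}}{\sqrt{m_i}}\le2\eta\sqrt{m_r}\le2\eta^2p_u\le\frac{2\eta^2\ell}n .
\]
Since $N_h\ge np_h/2$, the total conditional variance is at most $4\eta^2\ell/n^2$. It is zero unless some node is not heavy. In that case $n\pmin<16\sqrt n$, so $\ell=O(\ln(2/\pmin))$.
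\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $A$ attain the maximum in $\mathcal R$, and choose $a$ with $\rho_a(A)=\rho(A)$. Note that $\rho(A)\ge1/K$. There is a set $A'\subseteq A$ with
\begin{equation}\label{eq:split}
\min\{\rho_a(A'),1-\rho_a(A')\}\ge\rho(A)/3 .
\end{equation}
Indeed, if $\rho(A)\le2/3$, take $A'=A$. Otherwise take a single client of $A$ with weight at least $1/3$. If there is none, add clients of $A$ until their weight first reaches $1/3$.

\paragraph{The instance.}
Put
\[
\varkappa=\frac{\kappa\rho(A)}{24},\qquad\gamma=\max\Big\{\frac4\varkappa,\frac2{\sqrt\varkappa}\Big\},\qquad
N=\left\lfloor\frac{\ln\big(\beta\mu/(512\sqrt\kappa\,\nu)\big)}{3\ln(1+\gamma)}\right\rfloor .
\]
We have $1/\sqrt\kappa\le\gamma\le48K$, and $\gamma=2/\sqrt\varkappa$ when $\varkappa\ge4$. So for a sufficiently large absolute constant $C$ in the theorem,
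\begin{equation}\label{eq:N}
N\ge1\quad\text{and}\quad N=\Omega\Big(\frac{1+\sqrt{\kappa\rho(A)}}{\ln(2K)}\ln\frac{\beta\mu}\nu\Big).
\end{equation}
Let $s_0=1/(4\sqrt N)$, $\sigma=\frac12s_0(1+\gamma)^{-N}$ and $\varepsilon=\sigma\min\{1,\gamma/2\}$. Draw uniformly random orthonormal vectors $u_1,\dots,u_N\in\R^d$. For $1\le i\le N$, write $s_i=\langle u_i,w\rangle$ and define the halfspace $\mathcal H_i=\{w:s_{i-1}-s_i\le\varepsilon\}$.

For $b\in\{0,1\}$, let $\mathcal C_b$ be the intersection of the closed unit ball with all $\mathcal H_i$ such that $i\equiv b\pmod2$. Define
\[
\varphi_b(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2\,\mathrm{dist}(w,\mathcal C_b)^2 .
\]
The point $w^\circ=s_0\sum_iu_i$ has norm $1/4$ and lies in both sets. Each $\varphi_b$ is nonnegative, $\mu$-strongly convex and $L$-smooth, and $\varphi_b(0)\le L$.

Let $b(k)=1$ for $k\in A'$ and $b(k)=0$ otherwise. Every example of client $k$ has loss $\varphi_{b(k)}$. All thresholds equal $L$, except that $\zeta_a=0$ if $a\ge1$. Let $\lambda^*=0$ if $a=0$. Otherwise let $\lambda^*$ put weight $B$ on group $a$.

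\begin{lemma}\label{lem:far}
Let $\hat w$ be the projection of $w$ onto the unit ball. If $|\langle u_N,\hat w\rangle|\le\varepsilon/2$, then $\mathrm{Gap}(w,\lambda)>\nu$ for every $\lambda$.
\end{lemma}

\begin{proof}
We have $G(\cdot;\lambda^*)=c_a(\theta\varphi_1+(1-\theta)\varphi_0)$ with $\theta=\sum_{k\in A'}q_{ak}$. By \eqref{eq:split} and $B\ge\beta$, both $\theta$ and $1-\theta$ are at least $\rho(A)/6$.

First drop the ball from the sets $\mathcal C_b$, which can only decrease the losses. Halfspaces of the same parity have orthogonal normals, of squared length at most $2$. So $\theta\varphi_1+(1-\theta)\varphi_0$ becomes
\[
\frac\mu2\Big(\|w\|^2+\sum_{i=1}^N\varkappa_it_i^2\Big),\qquad t_i=(s_{i-1}-s_i-\varepsilon)_+,\qquad\varkappa_i\ge\frac{(\kappa-1)\rho(A)}{12}\ge\varkappa .
\]
Let $w^*$ minimize this function. Comparison with $w^\circ$ gives $\|w^*\|\le1/4$. The projections of $w^*$ onto the two enlarged sets are within $1/2$ of $w^\circ$, so they lie in the unit ball. Restoring the ball therefore leaves the value at $w^*$ unchanged, and $w^*$ minimizes $G(\cdot;\lambda^*)$.

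Both losses at $w^*$ lie in $[0,L)$, so our thresholds give $\Phi(w^*)=G(w^*;\lambda^*)$. Hence
\begin{equation}\label{eq:gapdist}
\mathrm{Gap}(w,\lambda)\ge\Phi(w)-\Phi(w^*)\ge G(w;\lambda^*)-G(w^*;\lambda^*)\ge\frac{\beta\mu}2\|w-w^*\|^2\ge\frac{\beta\mu}2\|\hat w-w^*\|^2 .
\end{equation}

Now evaluate $s_i$ and $t_i$ at $w^*$. Stationarity gives $\varkappa_it_i=\sum_{j\ge i}s_j$, and so
\[
s_{i-1}\le s_i+\varepsilon+\frac1\varkappa\sum_{j\ge i}s_j .
\]
If $s_j\le\sigma(1+\gamma)^{N-j}$ for all $j\ge i$, this yields
\[
s_{i-1}\le\sigma(1+\gamma)^{N-i}\Big(1+\frac\gamma2+\frac1\varkappa+\frac1{\varkappa\gamma}\Big)\le\sigma(1+\gamma)^{N-i+1}.
\]
By induction, $s_N\le\sigma$ would imply $s_0\le\sigma(1+\gamma)^N=s_0/2$, which is false. Thus $\langle u_N,w^*\rangle>\sigma$, and $\|\hat w-w^*\|>\sigma/2$. By \eqref{eq:gapdist} and $N\le(1+\gamma)^N/\gamma\le\sqrt\kappa(1+\gamma)^N$,
\[
\mathrm{Gap}(w,\lambda)>\frac{\beta\mu}{512N}(1+\gamma)^{-2N}\ge\frac{\beta\mu}{512\sqrt\kappa}(1+\gamma)^{-3N}\ge\nu.\qedhere
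\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By \eqref{eq:N}, it suffices to treat protocols with $R\le N/(16P(A))$ rounds. The value and gradient of $\varphi_b$ at a point are determined by that point and its projection onto $\mathcal C_b$.

We run the protocol against a surrogate oracle that keeps a counter $j$, initially $0$. In a round, put $j_k=j+1$ if $j<N$ and $j+1\equiv b(k)\pmod 2$, and put $j_k=j$ otherwise. The surrogate answers all of client $k$'s queries in this round as if the halfspaces $\mathcal H_i$ with $i>j_k$ were absent. After the round, $j$ increases by one if some available client had $j_k=j+1$.

The counter depends only on the cohorts. To reach $N$, it needs at least $N/2$ rounds whose cohort meets $A'$. By Markov's inequality, this has probability at most $2RP(A)/N\le1/8$.

Condition on the cohorts and on the protocol's random bits. By induction over the queries, each projection $y$ that the surrogate computes for client $k$ is a function of $u_1,\dots,u_{j_k}$. It also has norm at most $1$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. So
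\[
\Pr\big(|\langle u_i,y\rangle|>\varepsilon/2\big)\le\frac4{\varepsilon^2(d-N)}\qquad(i>j_k).
\]
If the final counter is below $N$, the same bound holds for $u_N$ and the projection of the output onto the unit ball. There are at most $(RKJ+1)N$ such events. For $d$ large enough, none of them occurs, except with probability $1/8$.

Suppose none occurs. By parity, every halfspace of $\mathcal C_{b(k)}$ omitted by the surrogate has index $i\ge j_k+2$. For such $i$ we have $\langle u_{i-1}-u_i,y\rangle\le\varepsilon$. Hence $y\in\mathcal C_{b(k)}$, and $y$ is also the true projection. The surrogate run and the true run therefore coincide.

With probability at least $3/4$, then, the true output meets the hypothesis of Lemma~\ref{lem:far} and has $\mathrm{Gap}>\nu$. This holds on average over $u_1,\dots,u_N$, so it holds for some fixed choice of them.
\end{proof}

\end{document}
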